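# Risk Bounds without Width or Norm Products for Stable Deep ReLU Networks via Multinomial Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout rests on the belief that a network which tolerates disturbances of its hidden layers cannot overfit, however many neurons it has. Li, Gong and Yang proved a risk bound for multinomial dropout on linear models, and carried the method to deep networks without a bound. In this paper, we use multinomial dropout to quantify the belief for worst-case disturbances. We consider binary classification on the unit ball by ReLU networks of depth $L$, with arbitrary widths and Frobenius norm at most $F\ge1$ in each layer. An example is **$\delta$-stable** if it stays correctly classified, with hidden pre-activations in the unit ball, whenever each hidden layer is perturbed by a vector of norm at most $\delta\le 1$. We prove that, with high probability, every such network whose $n$ training examples are $\delta$-stable has testing error $\tilde O(LF^4/(\delta^2n))$. The bound concerns the original deterministic network, and contains neither the width nor a product of norms across layers. When $\delta\le1/F$ and $L,F$ exceed a polylogarithmic threshold, it is tight up to logarithmic factors in $L$, $F$, $\delta$ and $n$ simultaneously.

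## 1 Introduction

Dropout trains a network while disturbing its hidden layers, in order to keep a very large model from overfitting [2]. Li, Gong and Yang [1] proposed to draw a fixed number of features from a non-uniform multinomial distribution, and derived the probabilities from a risk bound for linear models. Their deep version, evolutional dropout, draws neurons in the same way, with probabilities that adapt to each layer. They supported it by experiments and left the risk of deep networks unanalyzed.

With suitable probabilities, a fixed number of draws can stand in for a layer of any width. This suggests that a deep network should generalize at any width, provided that it tolerates the sampling error in each layer. Existing theory does not give this conclusion. Bounds based on weight norms multiply those norms across layers, so they are typically exponential in depth [6–9]. Bounds based on stability at the training data avoid the product. However, they involve the width or a norm that grows with it [14, 15], or they concern a compressed network under further assumptions [12].

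In this paper, we prove the conclusion and find its rate. Stability under perturbations of size $\delta$ limits the capacity of a layer to $\tilde O(F^4/\delta^2)$, and the capacities of the layers add. To our knowledge, no earlier bound for the original network is free of both the width and the product of norms.

There are two obstacles. First, multinomial dropout leaves about $F^2/\delta^2$ neurons per layer, hence about $F^4/\delta^4$ weights, which is too many. We apply a second dropout to the *precision* at which the neurons are described. Second, the network may be unstable on testing examples, where a sampled copy need not resemble it. We therefore use the copy only to verify a proposed run of the network, one layer at a time. This succeeds because each layer can amplify at most $4F^2$ directions and quickly forgets the others.

Our contributions are as follows.

- We prove a risk bound of order $\tilde O(LF^4/(\delta^2n))$ for ReLU networks of any width that are $\delta$-stable on the training data, with a version that allows unstable examples (Theorem 1).
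- We show that it is tight up to logarithmic factors when $\delta\le1/F$ and $L,F$ are at least polylogarithmic (Theorem 2).
- We introduce precision dropout, which describes a sampled layer with a number of bits nearly linear in its number of neurons (Proposition 2).

Dropout serves here as a tool of analysis. We do not claim that training with random dropout produces stable networks.

We review related work and preliminaries next. Section 4 presents the upper bound and Section 5 the lower bound. The proofs are in the supplement.

## 2 Related Work

In this section, we review work on dropout and on the generalization of deep networks.

Wager et al. [3] interpreted dropout as a data-dependent regularizer. Gao and Zhou [4] and Arora et al. [5] bounded the capacity of models trained with it. The sampling scheme we use is that of [1]. Approximating a network by sampling its neurons goes back to Maurey's argument as used by Barron [16].

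The margin bounds of Bartlett et al. [6] and Neyshabur et al. [7] contain the product of the spectral norms, together with a $(2,1)$-norm or the width. Golowich et al. [8] removed the width at the price of a product of Frobenius norms. They also showed that the product of spectral norms is unavoidable in Rademacher bounds that use weight norms alone. Magen and Shamir [9] gave further width-free bounds with norm products, and Ledent et al. [10] exploited low rank while retaining a dependence on width. A recent preprint [11] treats joint Frobenius and spectral constraints, and also draws neurons layer by layer.

Arora et al. [12] replaced the product by measures of noise stability. Their bound is for a compressed network and assumes interlayer smoothness. Suzuki et al. [13] bounded the risk of networks pruned according to the covariance of their neurons. Nagarajan and Kolter [14] treated the original network, with a dependence on the width and on the inverses of the pre-activations.

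The closest work is that of Wei and Ma [15]. Our notion of stability is a variant of their all-layer margin, and the idea of testing a surrogate against all small perturbations is theirs. With zero reference matrices, they charge $\min\{\sqrt w\|W\|_F,\|W\|_{1,1}\}$ for a layer $W$ of width $w$. For dense layers and margin $m$, this gives a sample complexity of order $L^2wF^2/m^2$. Their perturbations are scaled by activation norms and combined in $\ell_2$ across layers. For activations of constant norm, the matching choice is $\delta\approx m/\sqrt L$, and our bound replaces $w$ by $F^2$.

Precision dropout combines the randomized multilevel estimator of Rhee and Glynn [19] with one-bit Gaussian sketches [20]. Short randomized descriptions of networks were developed by Daniely and Granot, for smooth activations [17] and for two-layer networks with Lipschitz activations [18].

## 3 Preliminaries

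In this section, we define the networks, stability and multinomial dropout. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the element-wise product, and $\sigma(t)=\max(t,0)$. The letter $C$ denotes universal constants that may change from line to line.

Let $\mathcal P$ be a distribution of pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. For $L\ge2$ and $F\ge1$, let $\mathcal N(L,F)$ be the set of networks with layers $(W_l,b_l)_{l\le L}$, arbitrary finite widths, scalar output, and
$$\|W_l\|_F^2+\|b_l\|^2\le F^2\quad\text{for all }l.$$
A **run** on $x$ with perturbations $\xi_1,\dots,\xi_{L-1}$ is
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)+\xi_l .$$
The prediction $f(x)$ is $z_L$ in the unperturbed run. The risk is $\mathrm{err}(f)=\Pr_{\mathcal P}(yf(x)\le0)$.

**Definition 1 (Stable Example).** An example $(x,y)$ is $\delta$-stable for a network if every run on $x$ with $\max_l\|\xi_l\|\le\delta$ has $yz_L>0$ and $\|z_l\|\le1$ for all $l<L$.

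**Remark:** The radius 1 fixes the scale. Since $\sigma$ is positively homogeneous, any network can first be rescaled layer by layer, with $F$ and $\delta$ measured afterwards. Nothing is assumed about the network away from the given example.

**Definition 2 (Multinomial Dropout [1]).** Given probabilities $p_1,\dots,p_w$, draw $k$ independent indices $u_1,\dots,u_k$. Let $S\in\mathbb R^{k\times w}$ have rows $e_{u_i}^\top/\sqrt{kp_{u_i}}$. The dropout noise $\boldsymbol\epsilon$ is the diagonal of $S^\top S$.

**Remark:** For a layer with incoming weights $B$ and outgoing weights $T$, homogeneity gives $T(\boldsymbol\epsilon\circ\sigma(Bv))=TS^\top\sigma(SBv)$. Dropout thus produces a layer of width $k$.

## 4 Learning with Stable Deep Networks

In this section, we state the risk bound and then develop its ingredients. Let $\hat u_\delta(f)$ be the fraction of $n$ i.i.d. training examples that are not $\delta$-stable for the network $f$.

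**Theorem 1.** Let $L,n\ge2$, $F\ge1$, $\delta\in(0,1]$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $f\in\mathcal N(L,F)$ satisfies
$$\mathrm{err}(f)\le\hat u_\delta(f)+\sqrt{\hat u_\delta(f)\,\Delta}+\Delta,\qquad \Delta=\frac Cn\left(\frac{LF^4}{\delta^2}\log^9(2n)+\log\frac1\eta\right).$$

**Remark:** The widths and the input dimension do not appear, even in logarithms. The product of the spectral norms may be as large as $F^L$.

The theorem also gives a margin bound in terms of true Lipschitz constants. Suppose that each subnetwork $h_a\mapsto z_b$ with $1\le a<b\le L$ is $K$-Lipschitz, where $K\ge1$, and let $0<\gamma\le1/2$. Switching on perturbations of norm $\gamma/(KL)$ one at a time moves each $z_b$ by less than $\gamma$ in total. Hence an example with $yf(x)\ge\gamma$ and hidden pre-activations of norm at most $1/2$ is $\gamma/(KL)$-stable. This gives $\Delta=\tilde O(L^3K^2F^4/(\gamma^2n))$.

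### 4.1 Multinomial Dropout on Many Inputs

We first need a single draw of the mask that works for exponentially many inputs. Throughout Sections 4.1 and 4.2, we assume the following.

- The parameters satisfy $D\ge F^2$, $k\ge2$ and $k\ge CD\log k$. We put $\mu=3F/\sqrt k$.
- The matrices satisfy $\|B\|_F,\|T\|_F\le2F$ and $\|T\|\le1$.
- The set $\mathcal V$ has at most $e^D$ vectors, each with $\|v\|\le30$ and $\|Bv\|\le7$.

We use the probabilities
$$p_u=\frac{\|B_{u\cdot}\|^2}{2\|B\|_F^2}+\frac{\|T_{\cdot u}\|^2}{2\|T\|_F^2}.\tag{1}$$
If one matrix is zero, its half of the mass is spread uniformly.

**Proposition 1.** Some outcome $S$ of multinomial dropout with probabilities (1) has the following properties, where $B'=SB$ and $T'=TS^\top$.

(i) The rows of $B'$ and the columns of $T'$ have norm at most $\mu$, and $\|T'\|_F^2\le2\|T\|_F^2$.

(ii) $\|T'\|^2\le12$ and $\max_{v\in\mathcal V}\|B'v\|\le25$.

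(iii) $\max_{v\in\mathcal V}\|T'\sigma(B'v)-T\sigma(Bv)\|\le C\mu\log^{3/2}k$.

**Remark:** The supplement of [1] derives probabilities proportional to a feature's weight times its root mean square. Rule (1) is a worst-case analogue. The incoming norm bounds the size of a neuron, and $p_u$ dominates the normalized product of its incoming and outgoing norms.

### 4.2 Precision Dropout

Next, we shorten the description of the $k$ remaining neurons. Let $b$ be a row of norm at most $\mu$. Append a coordinate to make its norm exactly $\mu$, and append a zero to $v$. For independent standard Gaussian vectors $\gamma_t$, the **sign sketch** of length $m$ is
$$\frac{\mu\sqrt{\pi/2}}{m}\sum_{t=1}^m\operatorname{sign}\langle\gamma_t,b\rangle\,\langle\gamma_t,v\rangle.\tag{2}$$
It depends on $b$ through $m$ sign bits, and its mean is $\langle b,v\rangle$. Each summand is a Gaussian in absolute value, so the error has subgaussian norm at most $C\mu\|v\|/\sqrt m$.

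Applying $\sigma$ to a short sketch creates bias. We correct it with longer sketches, most of which are dropped.

**Definition 3 (Precision Dropout).** Give each row of $B'$ its own Gaussian sequence. Let $\hat z_j(v)\in\mathbb R^k$ collect the sketches that use the first $m2^j$ terms. Let $\chi_j\in\{0,1\}^k$ have independent entries of mean $2^{-j}$. Define
$$\hat g(v)=\sigma(\hat z_0(v))+\sum_{j=1}^J2^j\chi_j\circ\big(\sigma(\hat z_j(v))-\sigma(\hat z_{j-1}(v))\big).\tag{3}$$
The Gaussian vectors and the masks form the **seed**, whose distribution does not depend on the weights.

**Proposition 2.** Fix $S$ as in Proposition 1. Let $m=\lceil CD\log^2k\rceil$ and $J=\lfloor\log_2(k/(D\log k))\rfloor$. With probability at least $1/2$, the function $\hat g$ is determined by the seed and at most $CkD\log^3k$ sign bits, and all $v\in\mathcal V$ satisfy
$$\|\hat g(v)\|\le26,\qquad\|TS^\top\hat g(v)-T\sigma(Bv)\|\le\frac{CF\log^{3/2}k}{\sqrt k}.$$

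**Remark:** The vector $\hat g(v)$ need not be close to $\sigma(B'v)$. Its error is spread evenly over $k$ coordinates, so little of it passes through $T'$.

We will also need to detect large activations.

**Proposition 3.** Let $\|A\|_F\le F$, and fix at most $e^D$ vectors $v$ of norm at most 8. With probability at least $1/2$, a seed drawn independently of $A$ and $CF^2D$ bits determine $\|Av\|$ to within $1/2$ for all these vectors.

### 4.3 From Layers to Deep Networks

Composing the sampled layers would amplify their errors. Instead, we split each weight matrix at the singular value $1/2$. The coordinates of a layer's output along the at most $4F^2$ large singular directions of the next matrix form its **state**. The rest of each matrix is a contraction, so a state is nearly determined by logarithmically many earlier states. Proposition 2 describes this dependence on a whole grid of histories. We can then search for a sequence of states that is consistent at every layer and ends in failure, which gives the following result.

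**Proposition 4.** Let $L,n,F,\delta$ be as in Theorem 1, with $LF^4/\delta^2\le n$. For any $2n$ examples, there is a family $\mathcal G$ of subsets of their indices with
$$\log|\mathcal G|\le CLF^4\delta^{-2}\log^9(2n)$$
and the following property. For each $f\in\mathcal N(L,F)$, some $G\in\mathcal G$ contains every misclassified example and no $\delta$-stable example.

Theorem 1 follows by symmetrization.

## 5 A Matching Lower Bound

In this section, we show that the exponents in Theorem 1 cannot be improved.

**Theorem 2.** Let $\Lambda=\log_2(4LF/\delta)$. Assume $0<\delta\le1/F$ and $\min(L,F)\ge\Lambda^C$. There are $N\ge LF^4/(\delta^2\Lambda^{18})$ examples such that, for every subset of them, some network in $\mathcal N(L,F)$ makes the subset $\delta$-stable and misclassifies the rest.

Consequently, for each $n\ge N$ there is a distribution under which, with probability at least $1/2$, some $f\in\mathcal N(L,F)$ has $\hat u_\delta(f)=0$ and $\mathrm{err}(f)\ge(N-1)/(8n)$.

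**Remark:** The theorem limits bounds that hold for all stable networks. It is not a lower bound for every learning algorithm. In the construction, one matrix stores about $F^2/\delta^2$ codewords of about $F^2$ bits each, and the next $O(\Lambda)$ layers check and read one of them.

## 6 Conclusion

In this paper, we have used multinomial dropout to bound the risk of deep ReLU networks that are stable on their training data. The bound is linear in depth, independent of width and free of norm products, and it is nearly tight in the regime of Theorem 2. We have not optimized the logarithms. It remains open whether the bound is tight for $\delta>1/F$, and which training methods produce stable networks.

## 7 Supplement

We use four standard facts. Below, $s$ is a vector of independent random signs.

**(A)** Let each of the random vectors $X_1,\dots,X_N$ have independent centered coordinates of subgaussian norm at most $K$. If fixed matrices satisfy $\|Q_i\|_F\le\alpha$ and $\|Q_i\|\le\beta$, then
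$$\mathrm E\max_i\|Q_iX_i\|\le CK\big(\alpha+\beta\sqrt{\log2N}\big).$$
This follows from [21] and a union bound. For diagonal $Q_i$, centering is unnecessary, since $X_i$ can be replaced by $s\circ X_i$.

**(B)** For $k\ge2$ independent vectors with $\|X_i\|\le\mu$,
$$\mathrm E\Big\|\sum_iX_iX_i^\top\Big\|\le2\Big\|\sum_i\mathrm EX_iX_i^\top\Big\|+C\mu^2\log k.$$
This is Rudelson's inequality [22], applied after symmetrization in the span of the $k$ vectors.

**(C)** For a seminorm $|\cdot|$ and a standard Gaussian vector $\gamma$, every subset of the Euclidean unit ball contains a $t$-net for $|\cdot|$ of size at most $\exp(C(\mathrm E|\gamma|)^2/t^2)$. This is the dual Sudakov inequality [23].

**(D)** For independent vector-valued random functions $Y_i$ on a finite set, symmetrization [23] gives
$$\mathrm E\max_v\Big\|\sum_i\big(Y_i(v)-\mathrm EY_i(v)\big)\Big\|\le2\,\mathrm E\max_v\Big\|\sum_is_iY_i(v)\Big\|.$$

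### 7.1 Proof of Theorem 1

We follow the classical argument for relative deviations [25], with the usual measurability conventions. The claim is trivial unless $LF^4/\delta^2\le n$. Put $t=\sqrt\Delta$. It suffices to show that $p-\hat u\le t\sqrt p$ for all $f$, where $p=\mathrm{err}(f)$ and $\hat u=\hat u_\delta(f)$. Indeed, this implies $\sqrt p\le t+\sqrt{\hat u}$, and substituting back gives the theorem.

Suppose that some $f$ violates this inequality. Then $p>t^2>1/n$. By [26], its error rate on an independent sample of size $n$ is at least $p$ with probability at least $1/4$.

On that event, take the set $G$ that Proposition 4 gives for $f$ on the pooled sample. Let $a$ and $b$ be the fractions of the second and first samples that lie in $G$. Then $a\ge p$ and $b\le\hat u$. The function $(a-b)/\sqrt{a+b}$ increases in $a$ and decreases in $b$, so
$$a-b>t\sqrt{(a+b)/2}.\tag{4}$$

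Fix the pooled sample and $\mathcal G$, and swap the $i$-th examples of the two samples independently at random. For a fixed $G$, the quantity $n(a-b)$ is a sum of at most $|G|$ independent signs, while $n(a+b)=|G|$. By Hoeffding's inequality, (4) has probability at most $e^{-nt^2/4}$. The failure probability is therefore at most $4\max|\mathcal G|\,e^{-n\Delta/4}\le\eta$. ∎

### 7.2 Proof of Proposition 1

Property (i) holds for every outcome, by (1). Fact (B) and $k\ge CF^2\log k$ give $\mathrm E\|T'\|^2\le3$.

Let $\Sigma=B^\top B+I/900$ and $Z=\|B'\Sigma^{-1/2}\|^2$. The rows of $B'\Sigma^{-1/2}$ have norm at most $30\mu$, so (B) also gives $\mathrm EZ\le3$. Since $v^\top\Sigma v\le50$ on $\mathcal V$, the quantity $\nu=\max_{\mathcal V}\|B'v\|$ satisfies $\nu^2\le50Z$.

Dropout is unbiased. By (D), the expected error in (iii) is at most
$$2\,\mathrm E\max_v\|T'(s\circ\sigma(B'v))\|.$$
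Condition on $S$. We chain in the seminorm $\|B'v\|_\infty$, in the manner of [24]. Since $\mathrm E\|B'\gamma\|_\infty\le C\mu\sqrt{\log k}$, fact (C) gives $\mu2^{-j}$-nets in $\mathcal V$ whose sizes have logarithm at most $C4^j\log k$. Let $v_j$ be the net point nearest to $v$, and let $j_*=\lceil\log_4D\rceil$. Write
$$\sigma(B'v)=\sigma(B'v_0)+\sum_{j=1}^{j_*}\big[\sigma(B'v_j)-\sigma(B'v_{j-1})\big]+\big[\sigma(B'v)-\sigma(B'v_{j_*})\big].$$
Every term $a$ on the right has $\|a\|\le2\nu$. As $v$ varies, the terms obey these bounds:

| Term | Largest entry | Logarithm of the number of values |
|---|---|---|
| first | $30\mu$ | $C\log k$ |
| $j$-th difference | $3\mu2^{-j}$ | $C4^j\log k$ |
| last | $\mu/\sqrt D$ | $D$ |

We have $\|T'\operatorname{diag}(a)\|_F\le\mu\|a\|$ and $\|T'\operatorname{diag}(a)\|\le\|T'\|\|a\|_\infty$. By (A), each of the $j_*+2$ terms contributes at most $C\mu(\nu+\|T'\|\sqrt{\log k})$. Since $j_*+2\le C\log k$, averaging over $S$ bounds the expected error by $C\mu\log^{3/2}k$.

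By Markov's inequality, with probability at least $1/4$, this error, $Z$ and $\|T'\|^2$ are all within four times the bounds on their expectations. Then $\nu^2\le600$, and (ii) and (iii) hold. ∎

### 7.3 Proof of Proposition 2

Let $e_j(v)=\sigma(\hat z_j(v))-\sigma(B'v)$ and $d_j=e_j-e_{j-1}$. For fixed $v$, each of these vectors has independent coordinates of subgaussian norm at most $K_j=C\mu/\sqrt{m2^j}$. By (3),
$$\hat g-\sigma(B'v)=e_0+\sum_{j=1}^J2^j\chi_j\circ d_j=e_J+\sum_{j=1}^J(2^j\chi_j-\mathbf 1)\circ d_j.\tag{5}$$
The choice of $J$ ensures that, for $j\le J$,
$$k2^{-j}\ge D\log k,\qquad\mu^2\log k\le9\cdot2^{-j},\qquad k2^{-J}\le2D\log k.$$

*Norm.* Apply (A) conditionally on $\chi_j$. This gives
$$\mathrm E\max_v\|2^j\chi_j\circ d_j\|\le C2^jK_j\big(\sqrt{k2^{-j}}+\sqrt D\big)\le CF/\sqrt m.$$
The same bound holds for $e_0$. The first form in (5) and the choice of $m$ yield
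$$\mathrm E\max_v\|\hat g-\sigma(B'v)\|\le CF\log k/\sqrt m\le1/6.$$

*Error after $T'$.* Let $Q_j=T'\operatorname{diag}(\chi_j)$. Then $\mathrm E\|Q_j\|_F^2\le9F^22^{-j}$, and (B) gives $\mathrm E\|Q_j\|^2\le C2^{-j}$. Apply (D) conditionally on the Gaussian vectors, and then (A) conditionally on $\chi_j$:
$$\begin{aligned}\mathrm E\max_v\|T'((2^j\chi_j-\mathbf1)\circ d_j)\|&\le2^{j+1}\,\mathrm E\max_v\|Q_j(s\circ d_j)\|\\&\le C2^{j/2}K_j\big(F+\sqrt D\big)\le C\mu\sqrt{D/m}.\end{aligned}$$
Also,
$$\mathrm E\max_v\|T'e_J\|\le CK_J\big(\sqrt k+\sqrt D\big)\le C\mu\sqrt{D\log k/m}.$$
The second form in (5) now gives
$$\mathrm E\max_v\|T'(\hat g-\sigma(B'v))\|\le C\mu\log k\sqrt{D/m}\le\mu/6.$$

*Length.* Level $j$ needs $m2^j$ bits for each neuron that it keeps. The expected total is at most $(J+1)km$.

By Markov's inequality, with probability at least $1/2$ these three quantities are at most $1$, $\mu$ and $6(J+1)km$, respectively. Combining this with Proposition 1 proves the claim. ∎

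### 7.4 Proof of Proposition 3

Delete the singular values of $A$ that are at most $1/32$. This changes $\|Av\|$ by at most $1/4$. After a rotation of the output, at most $1024F^2$ nonzero rows remain. Replace each such row $a$ by $t=\lceil\|a\|^2\rceil$ copies of $a/\sqrt t$. This preserves the norm of the output and leaves at most $1025F^2$ rows of norm at most 1. Pad with zero rows to a fixed number.

Apply independent sketches (2) to the rows, with $\mu=1$ and $m=\lceil CD\rceil$. By (A), the largest norm of the error vector has expectation at most $C(F+\sqrt D)/\sqrt m\le1/8$. Markov's inequality finishes the proof. ∎

### 7.5 Proof of Proposition 4

Put
$$\Lambda=\log(2n),\quad\rho=\lfloor4F^2\rfloor,\quad\varepsilon=\delta/20,\quad\tau=\delta/(12F),\quad H=\lceil\log_2(6/\varepsilon)\rceil.$$
Let $\mathcal Q$ be the set of points of norm at most 7 in the lattice $(\tau/\sqrt\rho)\mathbb Z^\rho$. Since $LF^4/\delta^2\le n$, we have $H\le C\Lambda$, and we can take $D=CF^2\Lambda^2\ge\log(2n|\mathcal Q|^H)$. Take $k=\lceil CF^2\Lambda^3/\varepsilon^2\rceil$, with the constant so large that Proposition 2 applies with error at most $\varepsilon$.

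**Step 1: states.** Fix a network. For $1\le l\le L-2$, let the columns of $U_l$ be the right singular vectors of $W_{l+1}$ with singular value above $1/2$. Let $U_{L-1}=W_L^\top/\|W_L\|$, or zero if $W_L=0$. Pad each $U_l$ with zero columns to have $\rho$ columns. Define
$$A_1=[W_1,\ b_1],\quad T_1=0,\qquad A_{l+1}=[W_{l+1}U_l,\ b_{l+1}],\quad T_{l+1}=W_{l+1}(I-U_lU_l^\top).$$
Then $\|T_l\|\le1/2$, $T_L=0$ and $\|A_l\|_F^2+\|T_l\|_F^2\le F^2$.

Given $q_0=x$ and states $q_1,q_2,\ldots\in\mathbb R^\rho$, put $g_0=0$ and
$$v_l=(q_{l-1};1),\qquad z_l=A_lv_l+T_lg_{l-1},\qquad g_l=\sigma(z_l).\tag{6}$$
These $z_l$ are the pre-activations of a run, namely the one with
$$\xi_l=U_l(q_l-U_l^\top g_l).\tag{7}$$
Indeed, $W_{l+1}(g_l+\xi_l)=W_{l+1}U_lq_l+T_{l+1}g_l$.

Call the sequence *bounded up to $l$* if $\|A_tv_t\|\le3$ for all $t\le l$. In that case $\|g_t\|\le\|z_t\|\le6$ for $t\le l$, by induction.

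**Step 2: a short message.** Let $x$ range over the $2n$ inputs and the states over $\mathcal Q$, so that $\|v_t\|\le8$. For each $l<L$, we describe two functions $\hat N_l$ and $\hat q_l$ such that
$$\big|\hat N_l(v_l)-\|A_lv_l\|\big|\le1/2\tag{8}$$
always holds, and
$$\|\hat q_l(x,q_1,\dots,q_{l-1})-U_l^\top g_l\|\le\delta/4\tag{9}$$
holds for sequences bounded up to $l$. For now, assume that a successful seed is available for each use of Propositions 2 and 3. The latter gives (8).

For (9), let $a=\max(1,l-H+1)$. Restart (6) from $g^\circ_{a-1}=0$, and call the results $z_t^\circ,g_t^\circ$ for $a\le t\le l$. On bounded sequences, $\|z_t^\circ\|\le6$ and
$$\|g_l-g_l^\circ\|\le6\cdot2^{-H}\le\varepsilon.$$
The restarted recursion depends only on $(v_a,\dots,v_l)$, which takes at most $e^D$ values.

Start with $\hat g_{a-1}=0\in\mathbb R^k$ and $S_{a-1}=0$. For $t=a,\dots,l$, apply Propositions 1 and 2 with the following data:

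- The incoming matrix is $B_t=[A_t,\ T_tS_{t-1}^\top]$.
- The outgoing matrix is $T_{t+1}$ if $t<l$, and $U_l^\top$ if $t=l$.
- The set $\mathcal V$ consists of the vectors $\hat v_t=(v_t;\hat g_{t-1})$ arising from sequences bounded up to $l$.

This yields $S_t$ and $\hat g_t=\hat g(\hat v_t)$. We verify the assumptions by induction. The outgoing matrices have spectral norm at most 1 and Frobenius norm at most $2F$. Proposition 1(i) gives $\|B_t\|_F^2\le2F^2$. Also $\|\hat v_t\|^2\le8^2+26^2\le30^2$. The error $E_t=\|B_t\hat v_t-z_t^\circ\|$ satisfies $E_a=0$ and
$$E_{t+1}=\|T_{t+1}(S_t^\top\hat g_t-g_t^\circ)\|\le\varepsilon+E_t/2.$$
Thus $E_t\le2\varepsilon$ and $\|B_t\hat v_t\|\le7$, as required.

At the last step, $\|U_l^\top S_l^\top\hat g_l-U_l^\top g_l^\circ\|\le3\varepsilon$. Round the $\rho\times k$ matrix $U_l^\top S_l^\top$ to Frobenius error $\varepsilon/26$. Its entries are at most $\mu$ in magnitude, so this takes $C\rho k\Lambda$ bits. Let $\hat q_l$ be the rounded matrix applied to $\hat g_l$. The total error is at most $5\varepsilon=\delta/4$, which proves (9). Evaluating $\hat q_l$ requires only the seeds, the sign bits and the rounded matrix. The indices of the sampled neurons are never needed.

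Finally, $A_Lv_L$ is a nondecreasing function of the first coordinate of $q_{L-1}$ alone. Its sign on $\mathcal Q$, including zeros, is described by two thresholds and hence by $C\Lambda$ bits. The whole message has length at most
$$CL\big(HkD\Lambda^3+\rho k\Lambda+F^2D\big)\le CLF^4\delta^{-2}\Lambda^9.$$

**Step 3: the set $G$.** Say that $q_t$ *passes* if $\|q_t-\hat q_t(x,q_1,\dots,q_{t-1})\|\le\delta/2$. Put $(x,y)$ in $G$ if, for some $1\le l\le L$, there are passing states $q_1,\dots,q_{l-1}\in\mathcal Q$ such that either

- $l<L$ and $\hat N_l(v_l)>2$, or
- $l=L$ and $yA_Lv_L\le0$.

This set is determined by the examples, the seeds and the message.

*A stable example is not in $G$.* Take any passing states. Suppose that $t<L$ and that the perturbations (7) before layer $t$ have norm at most $\delta$. Stability gives $\|z_j\|\le1$, and hence $\|A_jv_j\|\le3/2$, for all $j\le t$. So the sequence is bounded up to $t$, and (8) gives $\hat N_t\le2$. If $q_t$ passes, then (9) gives $\|\xi_t\|\le3\delta/4$. By induction, the first condition never occurs. If $l=L$, stability gives $yA_Lv_L=yz_L>0$, so the second does not occur either.

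*A misclassified example is in $G$.* Let $h_t^*$ be the unperturbed run. Round $U_t^\top h_t^*$ to a lattice point $q_t$ at distance at most $\tau$. For $t=L-1$, round the first coordinate down if $y=1$ and up if $y=-1$. Then $yA_Lv_L\le yf(x)\le0$.

We have $g_1=h_1^*$ and $\|g_t-h_t^*\|\le F\tau+\frac12\|g_{t-1}-h_{t-1}^*\|$ for $t\ge2$. Hence $\|g_t-h_t^*\|\le2F\tau$, and
$$\|q_t-U_t^\top g_t\|\le3F\tau=\delta/4.\tag{10}$$
Suppose that $t<L$ and that $q_1,\dots,q_{t-1}$ lie in $\mathcal Q$ and pass, with $\hat N_j\le2$ for $j<t$. If $\hat N_t>2$, the example is in $G$. Otherwise, (8) shows that the sequence is bounded up to $t$. Then (10) gives $\|q_t\|\le7$, and (9) and (10) show that $q_t$ passes. If this induction reaches layer $L$, the second condition puts the example in $G$.

**Step 4: fixing the seeds.** There are at most $L(H+1)$ uses of Propositions 2 and 3. Give each use its own list of $4n+\lceil\log_2(L(H+1))\rceil$ independent seeds. The message names the first successful seed in each list, at a cost of $C\Lambda$ bits per use. The data of each use depend only on the network and on earlier lists. For a fixed network, some list therefore fails entirely with probability at most $16^{-n}$.

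On $2n$ examples, there are at most $9^n$ pairs consisting of a misclassified set and a stable set. Choose one network for each pair that occurs. By a union bound, one choice of lists works for all these networks. Fix it, and let $\mathcal G$ consist of the sets produced by all messages. ∎

### 7.6 Proof of Theorem 2

Here $\Lambda=\log_2(4LF/\delta)$. Taking $C$ large makes $\Lambda$ exceed any given constant. Let $r$ be the largest power of two that is at most $F^2/\Lambda^4$, and let $M$ be the largest that is at most $r/(\delta^2\Lambda^8)$. Then $M/r\ge\Lambda^2$.

By [27], there is a binary linear code of length $r$, dimension at least $r/2$ and distance $\Omega(r)$, defined by $O(r)$ parity checks on $O(1)$ bits each. Fix an information set, that is, a set of coordinates on which every pattern extends to exactly one codeword.

The network has $K=\Theta(L/\Lambda)$ blocks of $O(\Lambda)$ layers. An example is a triple $(\beta,a,j)$ of a block, an address $a\in\{0,1\}^{\log_2M}$ and a position in the information set. Its input is its $O(\Lambda)$-bit encoding multiplied by $\kappa=\Lambda/F$, and its label is $+1$. There are $N_0\ge KMr/2=\Omega(LF^4/(\delta^2\Lambda^{17}))$ examples. A subset of them corresponds to one codeword $c_a$ for each address in each block. The $j$-th bit of $c_a$ in block $\beta$ indicates whether $(\beta,a,j)$ is in the subset.

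**Stored words.** In each block, let $\omega_a=(-1)^{c_a}\circ\theta_a$. Here $\theta_a$ is the row of the $r\times r$ Walsh–Hadamard matrix indexed by the first $\log_2r$ bits of $a$. Note that $\sum_a\theta_a\theta_a^\top=MI$.

For a uniformly random subset, the $c_a$ are i.i.d., so $\mathrm E\sum_a\omega_a\omega_a^\top=MI$. The matrix Chernoff bound [28] gives
$$\Pr\Big(\Big\|\sum_a\omega_a\omega_a^\top\Big\|>2M\Big)\le r(e/4)^{M/r}\le\frac1{2K}.$$
Hence, for at least half of the subsets, this norm is at most $2M$ in every block. We build a network for each such subset.

**Gates.** A wire with value in $[0,1]$ is stored at scale $\kappa$, as an affine combination of $O(1)$ neurons. Since $\delta/\kappa\le1/\Lambda$, the next layer reads it with error $O(1/\Lambda)$. Negation is $t\mapsto1-t$, and
$$\mathrm{OR}(t,t')=\sigma(4(t+t')-2)-\sigma(4(t+t')-3).$$
This gate always takes values in $[0,1]$. Despite reading errors, it is exact on Boolean inputs, and it equals 1 whenever one input is 1. Copying and AND are built from these operations. A layer of $O(r\Lambda)$ gates adds $O(r\Lambda)$ to the squared Frobenius norm, and $O(\kappa^2r\Lambda)=O(1/\Lambda)$ to $\|z_l\|^2$. The bits of $(\beta,a,j)$ are copied through all layers.

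**Lookup.** Let $\psi$ be piecewise linear and equal to $(-1)^t$ within $1/4$ of each integer $t\in[0,\log_2M]$. We can write $\psi(t)=1+\sum_p\alpha_p\sigma(t-t_p)$ with $O(\Lambda)$ terms, $|\alpha_p|=4$ and $t_p=O(\Lambda)$. A block begins with the neurons
$$\frac1{\Lambda^2\sqrt M}\,\sigma\Big(\sum_{i\in I}a_i-t_p\Big),\qquad I\subseteq[\log_2M].$$
They add $O(F^2/\Lambda^4)$ to the squared Frobenius norm and $O(1/\Lambda)$ to $\|z_l\|^2$. By Cauchy–Schwarz, each sum is read with error $O(\Lambda^{-1/2})<1/4$.

Before its own perturbation, this layer therefore determines exactly the vector
$$\phi_a=M^{-1/2}\big((-1)^{\sum_{i\in I}a_i}\big)_I,$$
through an affine map whose linear part has spectral norm $O(\Lambda^{5/2})$ and whose constant part has norm 1.

The $\phi_a$ are orthonormal. Thus $Y=\sum_a\omega_a\phi_a^\top$ satisfies $Y\phi_a=\omega_a$, $\|Y\|^2\le2M$ and $\|Y\|_F^2=rM$. Applying the affine map and then $Y$ to the perturbed layer gives a vector $u$ with
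$$\|u-\omega_a\|=O\big(\Lambda^{5/2}\delta\sqrt M\big)=O(\sqrt r/\Lambda).$$
The next layer stores $\sigma(\pm\lambda u)$ at scale $\lambda=\Lambda\delta/\sqrt r\le\kappa$. Its weights and biases have squared norm $O(\lambda^2rM\Lambda^5)=O(r)$.

**Amplification.** Double the scale at each layer until it reaches $\kappa$, using a smaller factor at the last step if needed. This takes $O(\Lambda)$ layers, each of squared Frobenius norm $O(r)$. The errors added to $u$ form a geometric series with sum $O(\delta/\lambda)$. So $\|u-\omega_a\|=O(\sqrt r/\Lambda)$ throughout, and these layers add $O(\kappa^2r)$ to $\|z_l\|^2$.

**Checking.** In one layer, compute two wires from each $u_i$, using $O(1)$ neurons:

- a *digit*, which is the Boolean encoding of the sign of $u_i$ when $|u_i|\ge1/4$;
- an *alarm*, which is 1 when $|u_i|\le1/4$ and 0 when $|u_i|\ge1/2$.

This layer obeys the same norm bounds as an amplification layer. A circuit of size $O(r\Lambda)$ and depth $O(\Lambda)$ then removes $\theta_a$ from the digits, evaluates the parity checks, and selects bit $j$. The block outputs the OR of this bit, all alarms, all failed checks, and the indicator that its own index differs from $\beta$. The network carries the AND of the block outputs, is padded to depth $L$ by copying, and outputs $\kappa(\mathrm{AND}-1/2)$.

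Summing the contributions above, the network lies in $\mathcal N(L,F)$. Every run with perturbations of norm at most $\delta$ has $\|z_l\|\le1$.

**Correctness.** Take an example in the subset and any such run. Every block other than $\beta$ outputs 1. In block $\beta$, either some alarm equals 1, or all digits are Boolean and differ from $\omega_a$ in $O(r/\Lambda^2)$ places. This number is below the distance of the code. In the second case, either a check fails or the word is $c_a$, whose $j$-th bit is 1. So this block also outputs 1, and the example is $\delta$-stable.

For an example outside the subset, the unperturbed run has no alarm, no failed check and $j$-th bit 0 in block $\beta$. It is misclassified.

At least half of all subsets are realized in this way. By the Sauer–Shelah lemma [25], all subsets are realized on some $N=\lfloor N_0/2\rfloor$ examples, which proves the first claim.

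For the second claim, give mass $1/(4n)$ to each of $N-1$ of these examples, and the remaining mass to the last one. By Markov's inequality, with probability at least $1/2$ the sample misses at least half of the $N-1$ light examples. Choose a network that is stable on the observed examples and misclassifies the others. Its risk is at least $(N-1)/(8n)$. ∎
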